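# A Remark on Exact Time Windows for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On dependent data, a drift detector sees time averages along one path. These usually agree with the underlying distribution only on an infinite horizon. We ask for which stationary ergodic processes they agree exactly on some bounded, arbitrarily weighted time window. For right-continuous paths we give a complete answer: such a window exists if and only if the process is a superposition of finitely many seasons. The process is then periodic or takes finitely many values, so it is periodic whenever its paths are continuous. The classification fails for unbounded windows and for merely measurable paths. It rests on a structure theorem for convolution equations: a bounded stationary ergodic solution that vanishes on an interval with positive probability has its spectrum in finitely many arithmetic progressions.

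## 1 Introduction

Most methods for detecting concept drift compare the data collected in different time windows. If the observations are independent, sampling a window densely reveals the mean distribution in that window. If they come from one path of a stochastic process, dense sampling only reveals the *time average* along that path. This can differ from the *space average*, that is, from the distribution of the process.

Hinder, Vaquet and Hammer [1] call the resulting limitation the uncertainty principle of drift learning. They note that ergodicity usually removes it only on infinite horizons, and they distinguish processes by whether some time window makes the two averages equal. Such windows can exist: for their example $\sin(t+U)$ with a uniform phase $U$, one full period suffices.

We determine when they exist. For stationary ergodic processes with right-continuous paths, seasonality is the only possible reason. This also describes the processes in which a weighted sliding window sees no change at all.

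Section 2 fixes the setup and discusses earlier work. In Section 3.1 we construct non-periodic processes for which the averages agree. Section 3.2 proves the structure theorem for convolution equations, and Section 3.3 derives the classification and a version for a single path. Section 4 concludes.

## 2 Problem Setup

### 2.1 Streams and Exact Windows

Let $\mathcal X$ be a Polish space. Let $(\theta_t)_{t\in\mathbb R}$ be a measurable, measure-preserving, ergodic flow on a countably generated probability space. A *stream* is an $\mathcal X$-valued process $X_t=X_0\circ\theta_t$, and $\mu$ denotes the law of $X_0$. Streams are thus stationary in the strict sense, whereas [1] only requires time-invariant marginals.

**Definition 1.** A *window* is a probability measure $w$ on $\mathbb R$. It is *bounded* if it has compact support. It is *exact* for $X$ if, for every bounded measurable $f$,
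$$\int f(X_s)\,dw(s)=\int f\,d\mu\qquad\text{a.s.}$$

In the notation of [1], $w=P_T(\cdot\mid W)$. By ergodicity, $w$ is exact if and only if the sliding-window distribution
$$\mathcal D^w_t=\int\delta_{X_{t+s}}\,dw(s)$$
has no drift, meaning that $\mathcal D^w_t=\mathcal D^w_0$ a.s. for every $t$.

**Definition 2.** A stream has the *seasons* $p_1,\dots,p_k>0$ if, for every bounded measurable $f$, we can write $f(X_0)=g_1+\dots+g_k$ with $g_j\in L^2$ and $g_j\circ\theta_{p_j}=g_j$. It is *periodic* if one season suffices, or equivalently if $X_p=X_0$ a.s. for some $p>0$.

### 2.2 Spectra

For a finite complex measure $w$ put $\hat w(z)=\int e^{zs}dw(s)$. If $g\in L^2$ has spectral measure $\nu_g$, then
$$\Big\|\int g\circ\theta_s\,dw(s)\Big\|_2^2=\int|\hat w(i\xi)|^2\,d\nu_g(\xi).\tag{1}$$
We say that $w$ *annihilates* $g$ if this vanishes.

Suppose that $w\neq0$ has compact support and annihilates $g$. The zeros of $\hat w$ are discrete, so
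$$g=\sum_{\xi\in S(g)}c_\xi\chi_\xi,\qquad c_\xi\ne0,\quad|\chi_\xi|=1,\quad\chi_\xi\circ\theta_t=e^{i\xi t}\chi_\xi .$$
The *spectrum* $S(g)$ lies in $\{\xi:\hat w(i\xi)=0\}$. We put $c_\xi=0$ outside it.

Having the seasons $p_1,\dots,p_k$ means that all $\nu_{f(X_0)}$ are concentrated on $\bigcup_j(2\pi/p_j)\mathbb Z$. By (1), such a stream has the exact window
$$\mathcal U([0,p_1])*\dots*\mathcal U([0,p_k]).\tag{2}$$

We use the Halmos–von Neumann representation. Let $\Lambda\subset\mathbb R$ be a countable group of eigenfrequencies. Functions with spectrum in $\Lambda$ can be viewed as functions on the compact dual group $G$, with Haar measure. The $\chi_\xi$ become the characters, and the flow becomes an ergodic translation, written $a\mapsto a+t$. If $\Lambda$ is finitely generated, we fix a basis $\lambda=(\lambda_1,\dots,\lambda_d)$. Then $G=\mathbb R^d/2\pi\mathbb Z^d$, and we identify the frequency $n\cdot\lambda$ with $n\in\mathbb Z^d$.

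On such a torus we can *delete a line* $\ell=n_0+\mathbb Rm$ from a spectrum while keeping a given frequency $n^*\notin\ell$. Choose $\sigma\in\mathbb R^d$, as small as desired, with $m\cdot\sigma=0$ and $(n^*-n_0)\cdot\sigma\notin2\pi\mathbb Z$, and apply
$$h\mapsto h(\cdot+\sigma)-e^{in_0\cdot\sigma}h.\tag{3}$$
This multiplies the $n$-th Fourier coefficient by $e^{in\cdot\sigma}-e^{in_0\cdot\sigma}$.

### 2.3 Undetected Drift and Tilings

*Independent data.* In later work [2], Hinder, Vaquet and Hammer describe the drift that escapes two-window detectors by linear equations. For sliding intervals with uniform weights, the bounded solutions are periodic. For general weights, the zeros of $\hat w$ need not have any arithmetic structure. Our problem is also nonlinear, since all functions of the same path must solve the equation.

*Tilings and quasicrystals.* The closest structure theorems concern atomic measures. Leptin and Müller [3] and Kolountzakis and Lagarias [4] treat tilings of the line by translates of a compactly supported function. They show that a translation set of bounded density is a finite union of arithmetic progressions; see [5] for a survey. Lev and Olevskii [6] obtain a periodic structure for measures with uniformly discrete support whose spectrum has bounded density, and [7] is a recent study of uniformly discrete crystalline measures. In discrete time, Borichev, Sodin and Weiss [8] prove periodicity for processes with uniformly discrete values and a spectral gap. These results require discreteness of the support or of the values, and a general stream has neither.

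*Research questions.* We are led to two questions.

1. Does a bounded exact window force a stream to be periodic?
2. If not, which streams have one?

## 3 Exact Windows

### 3.1 Exactness is not Periodicity

Without further assumptions, the first question has a negative answer. The simplest counterexample is the carry in an addition modulo one, familiar from Beatty sequences.

**Example 1.** Let $U,V$ be independent and uniform on $[0,1)$, and let $\{\cdot\}$ denote the fractional part. The stream
$$X_t=\{t+U\}+\{\sqrt2t+V\}-\{(1+\sqrt2)t+U+V\}$$
is right-continuous and has a bounded exact window, but is not periodic.

*Proof.* We have $X_t\in\{0,1\}$, so every function of $X_t$ is affine in $X_t$. Hence $X$ has three seasons, and (2) is exact. The spectrum contains $2\pi$ and $2\pi\sqrt2$. ∎

With unbounded windows, the paths can be analytic. The next example borrows the idea of using stable polynomials from Kurasov and Sarnak [9].

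**Example 2.** Let $U,V$ be independent and uniform on $[0,2\pi)$, and let $b(\zeta)=(2\zeta-1)/(2-\zeta)$. The circle-valued stream
$$X_t=e^{i(t+U)}\,b\big(e^{i(\sqrt2t+V)}\big)$$
has an exact window with a Schwartz density, but is not periodic.

*Proof.* For $m\ge1$ the frequencies of $X_0^m$ lie in $m+\sqrt2\,\mathbb N_0\subset[1,\infty)$. Take a Schwartz probability density whose Fourier transform vanishes outside $(-1,1)$. By (1), all nontrivial Fourier coefficients of $\mathcal D_0^w$ vanish, so $\mathcal D_0^w$ is a.s. uniform. The spectrum of $X_0$ contains $1$ and $1+\sqrt2$. ∎

For merely measurable paths, even finitely many seasons are not necessary. The iteration below is adapted from Nazarov and Olevskii's construction of indicator functions with small spectrum [10].

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a compact set $W\subset[0,1]$ of measure $1-\varepsilon$ with the following property. Every law $\mu$ on $\mathcal X$ other than a point mass is the marginal of a stream for which $\mathcal U(W)$ is exact, but which does not have finitely many seasons.*

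*Proof.* Let $\varphi_1,\varphi_2,\dots$ be the coordinates on $(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$, and let $j(n)$ take every value in $\mathbb N$ infinitely often. Define $\gamma_{j,0}=1/2$ and
$$\gamma_{j,n}=\gamma_{j,n-1}+\mathbf 1[j=j(n)]\,\gamma_{j,n-1}(1-\gamma_{j,n-1})\cos\varphi_n .$$
For fixed $j$ this is a martingale of trigonometric polynomials with values in $(0,1)$. Its increments tend to zero in $L^2$, so its limit $Z_j$ satisfies $Z_j(1-Z_j)=0$.

Let $\rho_n$ be the product over $j$ of the Bernoulli laws with parameters $\gamma_{j,n}$. Only one factor changes in each step. Hence, for every cylinder set $C$, the sequence $\rho_n(C)$ is a martingale with limit $\mathbf 1_C(Z)$. So $\rho_n$ is the conditional law of $Z$ given $\varphi_1,\dots,\varphi_n$. In particular, $Z$ is a sequence of independent fair bits, and $X_0=\psi(Z)$ has law $\mu$ for a suitable Borel map $\psi$.

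The density $d\rho_n/d\rho_0$ is a finite product of factors $2\gamma_{j,n}$ or $2(1-\gamma_{j,n})$. Therefore the Fourier coefficients of the $n$-th martingale difference of $f(X_0)$ are supported in a finite set $M_n\subset\mathbb Z^{n-1}\times\{\pm1\}$ that does not depend on $f$.

Choose rationally independent numbers $\lambda_1,\lambda_2,\dots$ one at a time. List the numbers $|m\cdot\lambda|$ for $m\in M_1,M_2,\dots$ in this order as $\xi_1,\xi_2,\dots$. Taking each $\lambda_n$ large enough ensures $2\pi/\xi_k\le\varepsilon4^{-k}$ for all $k$. The flow $\varphi\mapsto\varphi+t\lambda$ is ergodic and defines our stream.

Next choose odd multiples $a_k$ of $\pi/\xi_k$ with
$$\varepsilon4^{-k}\le a_k-(1-\varepsilon)2^{-k}\le2\varepsilon4^{-k}.$$
The tails $r_k=\sum_{i>k}a_i$ satisfy $r_0<1$, $r_k<a_k$ and $2^kr_k\to1-\varepsilon$. Thus the set $W$ of all subsums of $\sum a_k$ is a Cantor set of measure $1-\varepsilon$. Its $2^k$ pieces at level $k$ are translates of each other, so $\mathcal U(W)$ has Fourier transform $\prod_k(1+e^{i\xi a_k})/2$. This vanishes at every $\pm\xi_k$, and exactness follows from (1).

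Finally, let $0<\mu(F)<1$. If there were finitely many seasons, the spectrum of $\mathbf 1_F(X_0)$ would generate a finitely generated group. This indicator would then depend only on $\varphi_1,\dots,\varphi_n$ for some $n$. But its conditional expectation $\rho_n(\psi^{-1}F)$ lies in $(0,1)$, because $\rho_n$ is equivalent to $\rho_0$. ∎

### 3.2 Signals with Pauses

A right-continuous path spends whole intervals of time in small balls, so suitable functions of it vanish on intervals. We say that $g$ *pauses for time $\tau>0$* if, with positive probability, $g\circ\theta_t=0$ for almost every $t\in[0,\tau]$. This property alone forces arithmetic structure.

**Theorem 2.** *Let $g\ne0$ be bounded and annihilated by a nonzero complex measure $w$ supported in $[0,L]$. If $g$ pauses for time $\tau$, then $S(g)$ is contained in a union of fewer than $L/\tau$ arithmetic progressions.*

We prepare the proof with two lemmas. Assume $|g|\le1$, write $S=S(g)$, and view $g$ as a Borel function on the dual $G$ of the group $\Lambda$ generated by $S$. For $a\in G$ put
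$$\Phi_a(z)=\begin{cases}\int_0^\infty g(a+t)e^{-zt}dt,&\operatorname{Re}z>0,\\[2pt]-\int_{-\infty}^0g(a+t)e^{-zt}dt,&\operatorname{Re}z<0,\end{cases}$$
and
$$H_a(z)=\int\!\!\int_0^sg(a+t)e^{z(s-t)}\,dt\,dw(s).$$
The functions $H_a$ are entire, with $|H_a(z)|\le L\|w\|e^{L|z|}$.

For almost every $a$ we have $\int g(a+t+s)\,dw(s)=0$ for almost every $t$. Integrating against $e^{-zt}$ over either half-line gives $\hat w\Phi_a=H_a$, so $\Phi_a$ is meromorphic on $\mathbb C$. Since $|\Phi_a(z)|\le1/|\operatorname{Re}z|$, its poles are simple and lie on the imaginary axis. Birkhoff's theorem, applied to $g\bar\chi_\xi$ for the countably many possible poles, gives for almost every $a$
$$\operatorname{Res}_{i\xi}\Phi_a=\lim_{x\downarrow0}x\,\Phi_a(x+i\xi)=c_\xi\chi_\xi(a).\tag{4}$$
For $\xi\notin\Lambda$ the limit is zero by the mean ergodic theorem.

Let $E$ be the set of all such $a$ for which $g(a+t)=0$ for almost every $t\in[0,\tau]$. It has positive measure, and
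$$|\Phi_a(z)|\le\frac{e^{-\tau\operatorname{Re}z}}{\operatorname{Re}z}\qquad(a\in E,\ \operatorname{Re}z>0).\tag{5}$$

**Lemma 1.** *Under the assumptions of Theorem 2:*

1. *If $n\tau\ge L$ and $a_i+b_j\in E$ for $1\le i,j\le n$, then $\det(H_{a_i+b_j})\equiv0$.*
2. *The counting function $\#(S\cap[-R,R])$ is not $o(R)$.*

*Proof.* 1) By (4), the residue of the matrix $(\Phi_{a_i+b_j})$ at a pole is the rank-one matrix $(c_\xi\chi_\xi(a_i)\chi_\xi(b_j))$. So the determinant has at most simple poles, and
$$\Delta=\hat w\det(\Phi_{a_i+b_j})$$
is entire. We have $|\hat w(z)|\le\|w\|e^{L\max(\operatorname{Re}z,0)}$. Together with (5) and $n\tau\ge L$, this gives $|\Delta(z)|\le n!\,\|w\|\,|\operatorname{Re}z|^{-n}$ in both half-planes. The mean of $\log|\Delta|$ over $|z|=R$ therefore tends to $-\infty$. For a nonzero entire function this mean is finite and nondecreasing, so $\Delta\equiv0$.

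2) Fix $a\in E$. By (4), $\Phi_a\not\equiv0$. By (5), the mean of $\log|\Phi_a|$ over $|z|=R$ is at most $-\tau R/\pi+O(1)$. By Jensen's formula it is at least
$$-\sum_{\xi\in S,\ 0<|\xi|<R}\log\frac R{|\xi|}-O(\log R).$$
If the counting function were $o(R)$, this sum would be $o(R)$ too, a contradiction. ∎

The second lemma uses Lindelöf's theorem: if a quotient of two entire functions of exponential type is entire, then it has exponential type [11].

**Lemma 2.** *Let $Y\subset\mathbb C$ be closed and discrete, and let $B:\mathbb C\setminus Y\to\mathbb C^{r\times r}$ be holomorphic. Suppose that the entries of $e^B$ are quotients of entire functions of exponential type. Then $Q(z,u)=\det(uI-B(z))$ is a polynomial in $(z,u)$, and its roots in $u$ are $O(1+|z|)$.*

*Proof.* We first show that the eigenvalues of $B$ are bounded near each $y\in Y$. The characteristic polynomial of $e^B$ has meromorphic coefficients. By Puiseux's theorem, after a substitution $z=y+\zeta^N$, its distinct roots on a small punctured disc are holomorphic functions $\alpha_j(\zeta)$. They are meromorphic at $0$, and on the punctured disc they are nowhere zero and nowhere equal.

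Along any path the eigenvalues of $B$ can be labelled continuously, and for each branch $\beta$ the function $e^\beta$ follows a single $\alpha_j$. One turn around a circle permutes the branches, so each closes up after finitely many turns. Hence every $\alpha_j$ has winding number zero. It is therefore holomorphic and nonzero at $0$, and has a holomorphic logarithm on the full disc. The difference $\beta-\log\alpha_j$ is constant along radii. Comparison with a fixed circle gives the boundedness.

Consequently, the characteristic polynomials of $B$ and $e^B$ have entire coefficients. Those of $e^B$ have exponential type by Lindelöf's theorem. So all roots $\beta$ of $Q(z,\cdot)$ satisfy
$$\operatorname{Re}\beta\le C(1+|z|).$$
Enlarge $C$ so that also $|\beta|\le C$ when $z=0$.

Fix $R$ and put $M=2C(1+R)$. For $|z|<R$ we have $\operatorname{Re}(M-\beta)\ge M/2$. The function
$$h(z)=\exp\Big(\frac1r\sum_\beta\operatorname{Log}(M-\beta)\Big)$$
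is a continuous $r$-th root of $Q(z,M)$, hence holomorphic, and it has positive real part. The Schwarz lemma gives $|h(z)|\le4|h(0)|\le8M$ for $|z|\le R/2$. There, each root satisfies
$$|M-\beta|\le\frac{(8M)^r}{(M/2)^{r-1}}=O(1+R).$$
Thus $\beta=O(1+|z|)$, and the coefficients of $Q$ are polynomials by Liouville's theorem. ∎

*Proof of Theorem 2.* We turn the rank bound of Lemma 1 into a local matrix representation of $G$, as in the classical treatment of the Levi-Civita functional equation. This forces $G$ to be a torus and places $S$ on an algebraic curve. We then exclude the curved components.

*Step 1: a local representation.* Let $r$ be the largest number for which there are $b_1,\dots,b_r\in G$ and $z_0\in\mathbb C$ such that the functions $a\mapsto H_{a+b_j}(z_0)$ are linearly independent in $L^2(D)$, where
$$D=\bigcap_{j=1}^r(E-b_j).$$
Independent functions have a nonsingular evaluation matrix, so $r<L/\tau$ by Lemma 1. Also $r\ge1$: as $H_a\not\equiv0$ for $a\in E$, some $z_0$ in a countable dense set has $H_a(z_0)\neq0$ on a subset of $E$ of positive measure.

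Fix such $b_j$ and $z_0$. Let $\Psi(a,z)$ be the column vector $(H_{a+b_j}(z))_j$, put $D_\sigma=D\cap(D-\sigma)$, and define
$$\Gamma(\sigma,z)=\int_{D_\sigma}\Psi(a,z)\Psi(a,z_0)^*\,da,\qquad\tilde\Gamma(\sigma,z)=\int_{D_\sigma}\Psi(a+\sigma,z)\Psi(a,z_0)^*\,da .$$
Both matrices are entire of exponential type in $z$. They are jointly continuous, since translation is continuous in $L^2(G)$. The Gram matrix $\Gamma(0,z_0)$ is invertible, so the zero set $Y$ of $\det\Gamma(0,\cdot)$ is discrete.

Wherever $\Gamma(\sigma,z)$ is invertible, the components of $\Psi(\cdot,z)$ are independent on $D_\sigma$. By maximality of $r$, each component of $\Psi(\cdot+\sigma,z)$ is a linear combination of them there. With $A=\tilde\Gamma\,\Gamma^{-1}$, this reads
$$\Psi(a+\sigma,z)=A(\sigma,z)\Psi(a,z)\qquad\text{for a.e. }a\in D_\sigma.\tag{6}$$

Let $z_1\notin Y$. For $z$ near $z_1$ and $\sigma,\sigma'$ near $0$, the integral defining $\Gamma$ stays invertible when taken over $D_\sigma\cap D_{\sigma+\sigma'}$. So the components are independent on this set too, and (6) yields
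$$A(\sigma+\sigma',z)=A(\sigma',z)A(\sigma,z),\qquad A(0,z)=I.\tag{7}$$

*Step 2: $G$ is a torus.* Choose neighbourhoods of $0\in G$ and of $z_0$ on which (7) holds and $\|A-I\|<1/2$. By the definition of the dual topology, the first contains the annihilator $K$ of a finitely generated subgroup $\Lambda_0\subset\Lambda$.

For $z$ near $z_0$, the Haar average $\bar A$ of $A(\cdot,z)$ over $K$ is invertible and satisfies $A(\sigma,z)\bar A=\bar A$. Hence $A(\sigma,z)=I$ for all $\sigma\in K$. Apply (6) for a countable dense set of such $z$. The identity theorem gives $\Phi_{a+b_1+\sigma}=\Phi_{a+b_1}$ for almost every $a\in D_\sigma$, a set of positive measure. By (4), $\chi_\xi(\sigma)=1$ for all $\xi\in S$, so $\sigma=0$.

Thus $K$ is trivial and $\Lambda=\Lambda_0$. From now on we regard $S$ as a subset of $\mathbb Z^d$, as in Section 2.2.

*Step 3: $S$ lies on an algebraic curve.* Fix $\eta\in\mathbb R^d$. By (7), $v\mapsto A(v\eta,z)$ is a continuous local one-parameter group, locally uniformly in $z\notin Y$. So $A(v\eta,z)=e^{vB(z)}$ for small real $v$. The generator $B$ is holomorphic on $\mathbb C\setminus Y$, since locally it equals $v^{-1}\log A(v\eta,\cdot)$.

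For each sufficiently small $v>0$, the identity $e^{vB}\,\Gamma(v\eta,\cdot)=\tilde\Gamma(v\eta,\cdot)$ holds near $z_0$, and hence on all of $\mathbb C\setminus Y$. Lemma 2 applies to $vB$. Therefore
$$Q_\eta(z,u)=\det(uI-B(z))$$
is a polynomial, monic of degree $r$ in $u$, with roots $O(1+|z|)$. We claim that
$$Q_\eta(i\,n\cdot\lambda,\ i\,n\cdot\eta)=0\qquad(n\in S).\tag{8}$$

Let $P_v(z,u)=\sum_kP_{v,k}(z)u^k$ be the product of $u-e^{v\beta}$ over the roots $\beta$ of $Q_\eta(z,\cdot)$. It is continuous in $z\in\mathbb C$, and outside a discrete set it is the characteristic polynomial of $A(v\eta,z)$. For small $v$, the points $a$ with $a+kv\eta\in D$ for $0\le k\le r$ form a set of positive measure. For almost every such $a$, (6) and the Cayley–Hamilton theorem give
$$\sum_{k=0}^rP_{v,k}(z)\,\Phi_{a+b_1+kv\eta}(z)=0,$$
first on a countable dense set of $z$ and then by continuity. Multiply by $z-i\,n\cdot\lambda$ and let $z\to i\,n\cdot\lambda$. By (4),
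$$P_v(i\,n\cdot\lambda,\ e^{iv\,n\cdot\eta})=0.$$
So some root $\beta$ of $Q_\eta(i\,n\cdot\lambda,\cdot)$ satisfies $v(\beta-i\,n\cdot\eta)\in2\pi i\mathbb Z$. Taking $v$ small enough proves (8).

Now let $\eta$ run through the coordinate vectors. We obtain
$$|n|\le C(1+|n\cdot\lambda|)\qquad(n\in S).\tag{9}$$
Moreover, the $d$ equations (8) define an algebraic set $\mathcal V\subset\mathbb C^d$ containing $S$, on which $x\mapsto x\cdot\lambda$ has finite fibres. Hence $\dim\mathcal V\le1$.

*Step 4: only lines occur.* Let $\ell_1,\dots,\ell_N$ be the lines that contain infinitely many points of $S$. They are components of $\mathcal V$, and each meets $\mathbb Z^d$ in an arithmetic progression.

As $\lambda$ has rationally independent entries, each $\ell_j$ can be parametrized by $\xi=x\cdot\lambda$, say as $x_j+\xi y_j$. Choose $\eta$ so that the affine functions $(x_j+\xi y_j)\cdot\eta$ are distinct. By (8), $Q_\eta(i\xi,\,i(x_j+\xi y_j)\cdot\eta)$ vanishes for infinitely many $\xi$, hence identically. Since $Q_\eta$ has degree $r$ in $u$, we get $N\le r<L/\tau$.

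It remains to show that $S'=S\setminus\bigcup_j\ell_j$ is empty. Apart from finitely many points, $S'$ lies on finitely many irreducible curves of degree at least two. By Pila's extension of the Bombieri–Pila theorem [12], an irreducible affine curve of degree $k$ has $O(R^{1/k+\varepsilon})$ integer points of norm at most $R$, for every $\varepsilon>0$. By (9), $S'$ therefore has $o(R)$ frequencies in $[-R,R]$.

Suppose $n^*\in S'$. Use (3) to delete $\ell_1,\dots,\ell_N$ from the spectrum of $g$ while keeping $n^*$. The result is a nonzero finite linear combination of translates of $g$, with spectrum in $S'$. It is bounded and annihilated by $w$. If the translations are small, the corresponding translates of $E$ intersect in positive measure, so it also pauses for time $\tau$. This contradicts the second part of Lemma 1. ∎

### 3.3 Exactness is Seasonality

We can now answer the second research question.

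**Theorem 3.** *Let $X$ be a stream with right-continuous paths.*

1. *$X$ has a bounded exact window if and only if it has finitely many seasons.*
2. *If $X$ has $k$ seasons and is not periodic, then $\mu$ is supported on at most $(k-1)^2$ points.*

*In particular, if the paths are continuous or $\mu$ has infinite support, then $X$ has a bounded exact window if and only if it is periodic.*

*Proof.* 1) One direction is (2). For the other, let $w$ be a bounded exact window, shifted so that its support lies in $[0,\infty)$. The nonzero measure $w*(\delta_0-\delta_1)$ annihilates every $f(X_0)$.

We may assume that $\mu$ is not a point mass. Choose disjoint open balls $U_0,U_1$ of positive $\mu$-measure. By right-continuity there is $\tau>0$ such that, for each $i$, the path stays in $U_i$ throughout $[0,\tau]$ with positive probability. Let $\mathcal B_i$ be the Banach space of bounded measurable functions that vanish on $U_i$. Then $f(X_0)$ pauses for every $f\in\mathcal B_i$.

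The coefficients $c_\xi$ of $f(X_0)$ are countably many continuous linear functionals on $\mathcal B_i$. By Baire's theorem, there is an $f_i\in\mathcal B_i$ at which none of the nonzero functionals vanishes. Every bounded measurable $f$ lies in $\mathcal B_0+\mathcal B_1$, so the union of all spectra $S(f(X_0))$ is
$$S=S(f_0(X_0))\cup S(f_1(X_0)).$$
By Theorem 2, finitely many progressions cover $S$. Thus $S$ generates a finitely generated group, and we may regard it as a subset of $\mathbb Z^d$ covered by finitely many distinct lines.

Let $\ell$ be one of these lines that misses the origin. Suppose that $n^*\in S\cap\ell$ lies on none of the others. Some indicator $\mathbf 1_F(X_0)$ has a nonzero coefficient at $n^*$. Deleting the other lines by (3) gives a function $h\ne0$ that takes finitely many values and has spectrum in $\ell$. Choose $\sigma\in\mathbb R^d$ with $x\cdot\sigma=1$ for all $x\in\ell$. Then
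$$h(\cdot+v\sigma)=e^{iv}h\qquad(v\in\mathbb R).$$
So the law of $h$ is both rotation invariant and finitely supported. This forces $h=0$, a contradiction.

Hence the lines that miss the origin contain only finitely many points of $S$. It follows that finitely many cyclic groups cover $S$, which means that $X$ has finitely many seasons.

2) As above, regard the union $S$ of all spectra as a subset of $\mathbb Z^d$. Decreasing $k$ if necessary, we have $S\subset\bigcup_{j=1}^k\mathbb Zn_j$ with primitive, pairwise non-parallel vectors $n_j$. Call a set of positive measure a *$j$-strip* if it is determined by $n_j\cdot a$ modulo $2\pi$.

We claim that if $h=f(X_0)$ vanishes on a $j$-strip, then $S(h)\subset\mathbb Zn_j$. Let $K_j$ be the annihilator of $\mathbb Zn_j$, and let $n\notin\mathbb Zn_j$. The part of $h$ with frequencies in $n+\mathbb Zn_j$ is
$$\int_{K_j}h(\cdot+\sigma)e^{-in\cdot\sigma}\,d\sigma ,$$
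and it vanishes on the same strip. It is a trigonometric polynomial, because $n+\mathbb Zn_j$ meets each $\mathbb Zn_i$ in at most one point. So it vanishes identically, which proves the claim.

Now let $\kappa=\mu(F)\in(0,1)$ and $h=\mathbf 1_F(X_0)$. Suppose that $h=1$ on a $j$-strip. By the claim, $(f\mathbf 1_{F^c})(X_0)$ has spectrum in $\mathbb Zn_j$ for every $f$. Taking $f=1$ shows that $\{h=0\}$ is itself a $j$-strip, so the claim applies to $(f\mathbf 1_F)(X_0)$ as well. Then $X$ is periodic, contrary to assumption. Hence there is no strip on which $h=1$.

Put $q_j=\mathbb E[h\mid n_j\cdot a\bmod2\pi]\ge0$. Comparing Fourier coefficients gives
$$h=q_1+\dots+q_k-(k-1)\kappa .$$
On $\{q_j>(k-1)\kappa\}$ we have $h>0$, that is, $h=1$. So this set is null for every $j$. Evaluating the identity on $\{h=1\}$ yields
$$1\le k(k-1)\kappa-(k-1)\kappa=(k-1)^2\kappa .$$
Every set of positive measure thus has measure at least $(k-1)^{-2}$, which bounds the size of the support.

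Finally, a continuous path with finitely many values is constant. This gives the last assertion. ∎

By the second part, a non-periodic stream needs at least three seasons, so Example 1 is minimal in this respect.

It is argued in [1] that drift should be a property of a single path, and shown that comparing individual time points admits only constant paths. Comparing sliding windows leads to periodic paths, whatever the weights.

**Corollary 1.** *Let $x:\mathbb R\to\mathcal X$ be uniformly continuous. There is a bounded window $w$ for which $\int\delta_{x(t+s)}\,dw(s)$ does not depend on $t$ if and only if $x$ is periodic.*

*Proof.* For a periodic path, take the uniform distribution on one period. Conversely, let $f$ be real, bounded and Lipschitz, and put $u=f\circ x$. The distributional Fourier transform of $u$ is supported in a discrete set that depends only on $w$. By Loomis's theorem [13], a bounded uniformly continuous function with countable spectrum is almost periodic.

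So $u$ extends continuously to its compact hull, where it defines a stream with continuous paths. The window distribution is weakly continuous on the hull and constant on a dense orbit, so $w$ is exact. By Theorem 3 this stream is periodic. Since Haar measure has full support, $u$ is periodic too.

By Baire's theorem, as before, there is one $f$ for which the Bohr spectrum of $f\circ x$ contains all the others. A period of this function is a period of every $f\circ x$, and hence of $x$. ∎

The classification also separates the dependent setting from the independent one.

**Example 3.** Let $w$ have density $\frac34(1-t^2)$ on $[-1,1]$. There are drifting distributions $\mathcal D_t$ whose sliding $w$-averages are constant. Yet $w$ is exact for no non-constant right-continuous stream.

*Proof.* We have $\hat w(i\xi)=0$ exactly when $\tan\xi=\xi\ne0$. For such a $\xi$ and two laws $P\neq Q$, the mixture construction of [2] gives
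$$\mathcal D_t=\tfrac12(1+\cos\xi t)P+\tfrac12(1-\cos\xi t)Q,$$
which has constant $w$-averages.

Suppose that $w$ were exact for a non-constant right-continuous stream. By Theorem 3 and the second part of Lemma 1, the zeros would contain a subset of positive upper density in some lattice. Some difference $c\ne0$ would then occur infinitely often among them. But if $\xi$ and $\xi+c$ are both zeros, the addition formulas give
$$(1+c\xi+\xi^2)\sin c=c\cos c,$$
which has at most two solutions $\xi$. ∎

## 4 Conclusion

A stationary ergodic stream with right-continuous paths reveals its distribution exactly through a bounded time window if and only if it has finitely many seasons. Unless it takes finitely many values, it must then be periodic. No choice of weights removes the uncertainty described in [1] for any other such stream. Theorem 1 and Example 2 show that neither path regularity nor boundedness of the window can be dropped.

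Our results concern exact equality of the two averages, and we have no quantitative version for windows that are nearly exact. We also do not know the best bound on the number of values for $k$ seasons, or whether plain continuity suffices in Corollary 1.
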